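# Out-of-Distribution Generalization of Deep In-Context Learning: The Optimal Prompt Length for a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon et al. (2025) studied one layer of linear attention, pre-trained on regression tasks from $K$ orthogonal $r$-dimensional subspaces with noise variance $\sigma^2$. They proved that it reaches excess risk $\delta$ on unseen subspaces of the span once the prompt has more than $(K(r+\sigma^2)+1)(r/\delta-1)$ examples. We show that, with logarithmic depth, $K(\delta+\sigma^2)(r/\delta-1)+2$ examples suffice for the entire span. No predictor can improve this length by more than three examples. The guarantee covers every near-minimizer of the pre-training loss, provided that the attention scores ignore the labels, or that all weights are free and the training labels are randomly rescaled. It extends to arbitrary subspaces and mixture weights. Some such provision is needed. With free weights and the usual loss, generalization to the span already fails at two layers: every near-minimizer keeps a constant excess risk, however long the prompt is.

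## 1 Introduction

A pre-trained transformer can infer a regression function from examples in its prompt, an ability called in-context learning (ICL) [GTLV22]. How far this ability extends to out-of-distribution (OOD) tasks depends on the pre-training data. Kwon et al. [KXY+25] gave a geometric answer for the optimal single-layer linear attention model. If training tasks come from a union of $K$ orthogonal subspaces of dimension $r$, the model also solves tasks on intermediate subspaces of their span. Its excess risk is below $\delta$ when the prompt length satisfies

$$n>\big(K(r+\sigma^2)+1\big)\Big(\frac r\delta-1\Big).\tag{1}$$

Later work treats overlapping subspaces [KXY+26] and general covariance mismatch [LZLP25], again for one layer.

Condition (1) is exact for that model when training and test prompts have equal length. Yet it diverges as $\delta\to0$ even for noiseless labels, where $Kr$ examples determine the task. Depth is the natural remedy, but it creates a difficulty. A deep model can recognize which subspace a training task belongs to, and training rewards it for doing so. A smaller training loss therefore need not give a smaller risk on the span.

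This paper addresses both issues. Our contributions are the following.

- **Generalization to the Span at the Optimal Prompt Length.** For trained linear transformers of logarithmic depth, we replace (1) by $n\ge K(\delta+\sigma^2)(r/\delta-1)+2$. We prove a lower bound that matches to within three examples. For $K=2$, $r=5$, $\sigma^2=0.01$ and $\delta=0.05$, condition (1) asks for $1091$ examples. We show that $14$ suffice and $10$ do not.
- **Arbitrary Unions and Unrestricted Weights.** The subspaces may have any dimensions, angles and probabilities. The transformer may use all of its weights if the labels of each training prompt are multiplied by a log-normal factor.
- **Failure Without Either Provision.** If all weights are free and the labels are not rescaled, the direct multi-layer extension of the theorem of [KXY+25] is false.

## 2 Problem Setup

### 2.1 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\Sigma^+$ for the pseudoinverse, and $e_i$ for the standard basis vectors. Logarithms are natural unless a base is shown.

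**ICL Setup.** A prompt consists of features $X\in\mathbb R^{n\times d}$ with rows $x_i^\top$, labels $y\in\mathbb R^n$, and a query $x\in\mathbb R^d$. A predictor $g(X,y,x)$ estimates the query label $y_{n+1}$. Training and test prompts both have length $n$. A test prompt of length $m>n$ is handled by keeping its last $n$ examples.

### 2.2 Case Study: Why Can Depth Hurt?

Suppose that training tasks $w\in\mathbb R^2$ lie on the two coordinate axes, and that a network has computed a slightly noisy estimate $(b_1,b_2)$ of $w$. Consider replacing $b_1$ by $b_1(1-ab_2^2)$ for a small constant $a>0$. On the first axis $b_2\approx0$, so almost nothing changes. On the second axis $b_1$ is pure noise, so shrinking it helps. Between the axes, however, the change causes a bias of about $aw_1w_2^2$, which no number of examples removes.

The harmful term is cubic in the labels. This suggests either excluding such terms or making them expensive during training.

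### 2.3 Multi-Layer Linear Attention

Tokens are padded with zeros to dimension $p$, so that $z_i=(x_i,y_i,0)$ for $i\le n$ and $z_{n+1}=(x,0,0)$. Each of $L$ layers has its own weights $Q_h,V_h\in\mathbb R^{p\times p}$ for $h\le H$, and performs the update

$$z_i\leftarrow z_i+\sum_{h=1}^H\frac1n\sum_{j=1}^n(z_i^\top Q_hz_j)\,V_hz_j,\qquad i\le n+1.\tag{2}$$

The prediction is $-e_{d+1}^\top z_{n+1}$ after the last layer. The case $L=H=1$, $p=d+1$ is the model of [KXY+25]. Throughout, we take any $H\ge1$ and any $p\ge d+2$.

Let $\mathcal G$ be the resulting class of predictors. Each member is linear in $x$ and is a polynomial of degree at most $3^L$ in the prompt. Let $\mathcal G_0\subset\mathcal G$ be the subclass with *label-free scores*, in which every head has the form

$$Q=\operatorname{diag}(Q_x,0),\qquad V=\operatorname{diag}(V_x,V_y),\qquad Q_x,V_x\in\mathbb R^{d\times d}.$$

This is the block structure used in [ACDS23], and it includes the optimal weights of [KXY+25]. Members of $\mathcal G_0$ are linear in $y$.

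For $s\ge0$, draw $t$ independently of the prompt with $\log t\sim\mathcal N(0,s^2)$, and define

$$\mathcal L_s(g)=\mathbb E\big[(y_{n+1}-g(X,ty,x)/t)^2\big].$$

Thus $\mathcal L_0$ is the usual loss. For $s>0$, the same prompts are shown with their labels in random units. We consider two training schemes.

- **(A) Label-free scores:** minimize $\mathcal L_0$ over $\mathcal G_0$.
- **(B) Free weights and rescaled labels:** minimize $\mathcal L_s$ over $\mathcal G$.

Neither scheme uses knowledge of the subspaces. A *$\zeta$-minimizer* is a member of the class whose loss is within $\zeta$ of the infimum.

### 2.4 ICL with Linear Regression

**Training Distribution.** All features are independent $\mathcal N(0,I_d)$ vectors. The labels are $y_i=w^\top x_i+\eta_i$, with independent noise $\eta_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The task $w$ has finite moments of all orders, and we put $\Sigma=\mathbb E[ww^\top]$. Our main case is

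$$w\sim\frac1K\sum_{k=1}^K\mathcal N(0,U_kU_k^\top),\tag{3}$$

where $U_k\in\mathbb R^{d\times r}$ are orthonormal bases of mutually orthogonal subspaces. Let $\mathcal S$ be their span and $P$ the projection onto $\mathcal S$. Then $\Sigma=P/K$.

**Testing Distribution.** Test prompts have a task $\tilde w$ with second moment $\tilde\Sigma$, and Gaussian noise of any variance $\tilde\sigma^2\in[0,\sigma^2]$. We say that $\tilde w$ has *size at most $\omega$* if $\mathbb E|\tilde w|^{2j}\le(j\omega)^j$ for every integer $j\ge1$. This holds for fixed tasks with $|\tilde w|^2\le\omega$, and for centered Gaussians with $\operatorname{Tr}\tilde\Sigma\le\omega$. In particular, Gaussian tasks on the test subspaces of [KXY+25] have size at most $r$.

We write $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm te}$ for the $L^2$ norms under the two distributions, and set

$$\mathcal E_{\rm tr}(g)=\|g-w^\top x\|_{\rm tr}^2,\qquad \mathcal E_{\rm te}(g)=\|g-\tilde w^\top x\|_{\rm te}^2.$$

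The test risk equals $\tilde\sigma^2+\mathcal E_{\rm te}(g)$.

## 3 Main Results

### 3.1 Deep Transformers Can Generalize to the Span at the Optimal Prompt Length

Define

$$\Phi(\delta)=K(\delta+\sigma^2)\Big(\frac r\delta-1\Big).$$

> **Theorem 1 (Test Risk on the Span).** There is a universal constant $C$ with the following property. Let the training tasks follow (3), let $\delta\in(0,r)$, and suppose that
> $$n\ge\Phi(\delta)+2.$$
> Put $\Lambda=2+n+Kr+\sigma+\sigma^{-1}+\delta^{-1}$, and take any depth $L\ge C\log\Lambda$. Let $g$ be any $\Lambda^{-C}$-minimizer for scheme (A), or for scheme (B) with $s^2\ge CL$. Then
> $$\mathcal E_{\rm te}(g)<\delta$$
> for every test distribution on $\mathcal S$ of size at most $r$.

The proof is in Appendix B.2. No condition involves the ambient dimension $d$. Kwon et al. add $\mathcal N(0,\epsilon I_d)$ to both training and test tasks and let $\epsilon\to0$. For each test distribution, our conclusion also holds in that model for all small $\epsilon$.

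Noiseless data are covered by adding noise of variance $\delta/(Kr)$ to the training labels. Then $K(r-\delta)+3$ examples suffice, whereas (1) requires more than $(Kr+1)(r/\delta-1)$.

The next result shows that the prompt length is essentially the best possible for this class of test distributions.

> **Proposition 2 (Matching Lower Bound).** Let $\tilde w\sim\mathcal N(0,P/K)$, which lies in $\mathcal S$ and has size at most $r$, and let $\tilde\sigma=\sigma$. If $n<\Phi(\delta)-1$, then every measurable predictor has $\mathcal E_{\rm te}(g)>\delta$.

We outline the argument for Theorem 1. Among predictors linear in $y$, the training loss is minimized by ridge regression:

$$g^\star(X,y,x)=x^\top\Sigma X^\top(X\Sigma X^\top+\sigma^2I_n)^{-1}y.\tag{4}$$

This predictor sees the union only through $\Sigma=P/K$, so it treats all directions of $\mathcal S$ alike. For scheme (B), write $g=\sum_jg_j$, where $g_j$ is homogeneous of degree $j$ in $y$. Then

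$$g(X,ty,x)/t=\sum_jt^{j-1}g_j(X,y,x).$$

For large $s$, the normalized powers of $t$ are almost orthogonal, uniformly in the degree. The terms therefore cannot cancel. A small loss forces $g_1$ to be close to $g^\star$, and every other $g_j$ to be of order $e^{-s^2(j-1)^2}$. This decay outweighs the cost of passing from the union to the span.

**Beyond Orthogonal Subspaces.** The same argument applies to every task distribution, with explicit constants.

> **Theorem 3 (Arbitrary Training Tasks).** Let $\operatorname{Tr}\Sigma\le\tau$, $\zeta\in(0,\tau]$ and $\omega>0$. Put $A=1+4n\tau/\sigma^2$ and $q=3^L$. Suppose that
> $$L\ge2\Big\lceil\log_3\Big(A\big(14+\log(A^4\tau/\zeta)\big)^2\Big)\Big\rceil.\tag{5}$$
> For scheme (B), suppose also that
> $$s^2\ge2\log(8B+12\tau/\zeta),\qquad B=(n+2q^2)(1+q\omega/\sigma^2).\tag{6}$$
> Consider any test distribution of size at most $\omega$ with $\tilde\Sigma\preceq\kappa\Sigma$, where $\kappa\ge1$. Then every $\zeta$-minimizer $g$ of either scheme satisfies
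> $$\|g-g^\star\|_{\rm te}^2\le9\kappa\zeta.$$
> Moreover, if $D=\operatorname{rank}\Sigma$ and $n\ge2D+6$, then
> $$\mathcal E_{\rm te}(g^\star)\le\frac{\sigma^2D}{n-D-1}\Big(1+\frac{4\sigma^2\,\mathbb E|\Sigma^+\tilde w|^2}{n}\Big).$$

For a mixture $\sum_k\gamma_k\mathcal N(0,U_kU_k^\top)$ with arbitrary subspaces and positive weights, the range of $\Sigma$ is their span. Every test distribution of finite size on that span has a finite $\kappa$. The leading term of the risk is $\sigma^2D/n$. The angles and weights affect only the next term and the tolerance $\zeta$ that is needed.

### 3.2 Deep Transformers Cannot Generalize When Fully Optimized on the Usual Loss

We now keep all weights free and drop the rescaling. Consider the test bases

$$\bar U=\sum_{k=1}^K\alpha_kU_kO_k,\tag{7}$$

where $\alpha\in\mathbb R^K$ is a unit vector and each $O_k$ is an $r\times r$ orthogonal matrix. Since $U_kO_k$ is another basis of the same training subspace, these are test subspaces of the form studied in [KXY+25].

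> **Theorem 4 (Failure at Fixed Depth).** Let the training tasks follow (3) with $K\ge2$. Fix $d,r,K,\sigma$ and any architecture with $L\ge2$ and $LH\ge3$. Test on $\tilde w\sim\mathcal N(0,\bar U\bar U^\top)$ with $\tilde\sigma=\sigma$.
>
> (a) There is $c>0$ such that, for all large $n$, every $(c/n)$-minimizer $g$ of $\mathcal L_0$ over $\mathcal G$ satisfies
> $$\mathbb E_{\bar U}\,\mathcal E_{\rm te}(g)\ge c.$$
> The average is over independent, uniformly distributed $\alpha,O_1,\dots,O_K$.
>
> (b) For the same architecture, let $g$ be an $n^{-3/2}$-minimizer of scheme (A), or of scheme (B) with $s^2\ge4\log n$. Then, uniformly in $g$ and $\bar U$,
> $$\mathcal E_{\rm te}(g)\le(1+o(1))\,\frac{\sigma^2Kr}{n}.$$

The proof is in Appendix B.3. Two layers can implement the shrinkage of Section 2.2. This brings the training excess risk below the Cramér–Rao value $\sigma^2Kr/n$, and every near-minimizer must do the same. Beating that value requires a bias whose divergence is of constant order. The bias is a polynomial of bounded degree in the task, so it cannot then be small throughout the span.

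## 4 Conclusion and Related Work

Under either of two simple training schemes, deep linear transformers trained on a union of subspaces generalize to its span with the optimal number of examples. Without such a provision, optimal training destroys this property. Like the theorem of [KXY+25], our risk bounds concern minimizers of a population loss. We do not prove that gradient descent finds them, and we do not bound the number of pre-training prompts.

**OOD Generalization Under Task Shifts.** The data model and the question come from [KXY+25]. That paper and its extension [KXY+26] are the closest earlier work. Zhang et al. [ZFB24] established the robustness of one trained layer to task shifts. Letey et al. [LZLP25] computed its high-dimensional error under general covariance mismatch. These analyses concern a single layer.

**Other Distribution Shifts.** Gatmiry et al. [GSR+24] exhibit a multi-layer global minimizer that fails under a shift of the feature covariance. Theorem 4 keeps the features fixed and applies to all near-minimizers. Deng et al. [DSLL26] study feature shifts for one softmax layer. The idea of using polynomial structure to transfer an ICL guarantee appears in Kalavasis et al. [KZZ24], who obtain a degree-dependent multiplicative factor. Our rescaling argument gives an arbitrarily small additive error, which the sharp threshold requires.

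**Algorithms Implemented by Deep Transformers.** Transformers are known to approximate ridge regression [BCW+23] and higher-order solvers [vONR+23, FCJS24, VvOSG24]. Lemma 10 below is a construction of this kind. It combines the feature update of [vONR+23] with classical Chebyshev acceleration of matrix inversion [PS91]. We prove it in full because we need mean-square accuracy on unbounded prompts.

**Specialization to the Prior.** Transformers can exploit finite task mixtures [RPCG23, PSKD24]. The mechanism in Theorem 4 is superefficiency, in the sense of Hodges and Le Cam [LC53]. The near-orthogonality of log-normal powers is related to Stieltjes' indeterminate moment problem [St94]. The equation $n=\Phi(\delta)$ is the familiar high-dimensional risk equation for ridge regression (see [Di16]), and Lemma 11 gives a finite-sample form of it.

## A Additional Results

Theorem 4 concerns near-optimal weights, and training need not reach them. The next result describes a trajectory on which the model never specializes. It also holds for softmax attention.

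> **Proposition 5 (Isotropic Initialization).** Consider model (2) at any depth, or its variant with attention weights $\operatorname{softmax}_{j\le n}(z_i^\top Q_hz_j)$. Initialize every weight matrix in the form $\operatorname{diag}(aI_d,M)$, and run gradient descent on $\mathcal L_0$ with tasks from (3). Let $\bar U$ be an orthonormal basis of any $r$-dimensional subspace of $\mathcal S$. For $\tilde w\sim\mathcal N(0,\bar U\bar U^\top)$ and $\tilde\sigma=\sigma$, every iterate satisfies $\mathcal E_{\rm te}=\mathcal E_{\rm tr}$.

*Proof.* We use the standard principle that gradient descent preserves symmetry [NOF23]. The loss is differentiable, because the output and its weight derivatives grow polynomially in the prompt, locally uniformly in the weights.

For orthogonal $O\in\mathbb R^{d\times d}$, conjugate all weights by $\operatorname{diag}(O,I)$ and replace $w$ by $Ow$. This leaves the risk unchanged. Hence $\mathcal L_0$ is invariant under conjugation by every $O$ that permutes the training subspaces. These conjugations are isometries that fix the initialization, so they fix every iterate.

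Take a basis extending the columns of the $U_k$. In this basis, the group contains all sign changes. It also contains permutations acting transitively on the coordinates of $\mathcal S$, and on those of $\mathcal S^\perp$. Every fixed matrix thus has the form $\operatorname{diag}(aP+a'(I-P),M)$. Such a matrix is fixed by *all* orthogonal maps that preserve $\mathcal S$. The risk at a task $w\in\mathcal S$ therefore depends only on $|w|$. Finally, $|w|^2\sim\chi_r^2$ under both distributions. ∎

## B Deferred Proofs

Appendix B.1 develops the tools, B.2 proves the results of Section 3.1, and B.3 proves Theorem 4. We use four standard facts.

- **(F1)** For integers $j\ge1$, $\mathbb E(\chi_n^2)^j=\prod_{i=0}^{j-1}(n+2i)\le(n+j-1)^j$. Hence, by Minkowski's inequality, a nonnegative combination $W$ of $\chi_1^2$ variables with total weight at most $\tau$ satisfies $\mathbb EW^j\le(j\tau)^j$.
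- **(F2)** A polynomial $f$ of degree at most $q$ in standard Gaussian variables satisfies $\|f\|_{L^a}\le(a-1)^{q/2}\|f\|_{L^2}$ for $a\ge2$ [Ja97, Chapter 5].
- **(F3)** For a symmetric tensor $T$ of order $j$ and $y\sim\mathcal N(\mu,\sigma^2I)$, we have $\mathbb E\langle T,y^{\otimes j}\rangle^2\ge j!\,\sigma^{2j}\|T\|_F^2$. The right side is the second moment of the top Hermite component [Ja97, Chapter 3].
- **(F4)** For a standard Gaussian $X\in\mathbb R^{n\times D}$ with $n>D+3$ [vR88],
$$\mathbb E\operatorname{Tr}(X^\top X)^{-1}=\frac D{n-D-1},\qquad \mathbb E\operatorname{Tr}(X^\top X)^{-2}=\frac{D(n-1)}{(n-D)(n-D-1)(n-D-3)}.$$

Throughout, $R=\mathcal E_{\rm tr}(g^\star)$.

### B.1 Supporting Results

In Lemmas 6–9, $\operatorname{Tr}\Sigma\le\tau$ and the test distribution is as in Theorem 3. The constant $B$ is defined by (6).

**Lemma 6 (Predictors Linear in the Labels).** *If $f$ is square-integrable and linear in $y$, then*

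$$\mathcal E_{\rm tr}(f)=R+\|f-g^\star\|_{\rm tr}^2,\qquad \|f-g^\star\|_{\rm te}^2\le\kappa\|f-g^\star\|_{\rm tr}^2.$$

*In particular, $R\le\tau$.*

*Proof.* Given $(X,x)$, the training labels have second moment $X\Sigma X^\top+\sigma^2I$. By (4),

$$\mathbb E\big[y\,(w^\top x-g^\star)\mid X,x\big]=X\Sigma x-X\Sigma x=0.$$

So $w^\top x-g^\star$ is orthogonal to $f-g^\star$, which proves the identity. For the inequality, write $f-g^\star=a(X,x)^\top y$ and use

$$X\tilde\Sigma X^\top+\tilde\sigma^2I\preceq\kappa(X\Sigma X^\top+\sigma^2I).$$

Taking $f=0$ gives $R\le\operatorname{Tr}\Sigma$. ∎

**Lemma 7 (Homogeneous Terms).** *Let $f$ be a polynomial of degree at most $q$ in $(X,y,x)$ that is homogeneous of degree $j$ in $y$, where $1\le j\le q$. Then $\|f\|_{\rm te}\le eB^{j/2}\|f\|_{\rm tr}$.*

*Proof.* Write $f=\langle T(X,x),y^{\otimes j}\rangle$ with $T$ symmetric, and put $Z=\|T(X,x)\|_F^2$. Applying (F3) conditionally on $(X,x,w)$ gives

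$$\|f\|_{\rm tr}^2\ge\sigma^{2j}\,\mathbb EZ.$$

Each entry of $T$ has degree at most $q$ in the Gaussian variables $(X,x)$. The triangle inequality and (F2), with $a=2+2/q$, give

$$\|Z\|_{L^{1+1/q}}\le(1+2/q)^q\,\mathbb EZ\le e^2\,\mathbb EZ.$$

At test time, condition on $\tilde w$. Then $|y|^2\sim(|\tilde w|^2+\tilde\sigma^2)\chi_n^2$, and $f^2\le Z|y|^{2j}$. Apply Hölder's inequality with exponents $1+1/q$ and $q+1$. Since $j(q+1)\le2q^2$, (F1) yields

$$\mathbb E[f^2\mid\tilde w]\le e^2\,(\mathbb EZ)\,(n+2q^2)^j\,(|\tilde w|^2+\sigma^2)^j.$$

By Minkowski's inequality, $\mathbb E(|\tilde w|^2+\sigma^2)^j\le(q\omega+\sigma^2)^j$. Combining these bounds proves the claim. ∎

**Lemma 8 (Rescaling Separates Degrees).** *Let $\nu=e^{-s^2/2}\le1/8$. Let $g=\sum_jg_j$ be a polynomial, with $g_j$ homogeneous of degree $j$ in $y$. Then*

$$\mathcal E_{\rm tr}(g_1)+\sum_{j\ne1}\nu^{-4(j-1)^2}\|g_j\|_{\rm tr}^2\le(1+6\nu)\big(\mathcal L_s(g)-\sigma^2\big).$$

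*Proof.* Put $u_1=g_1-w^\top x$, and $u_j=\nu^{-2(j-1)^2}g_j$ for $j\ne1$. The left side is $\sum_j\|u_j\|_{\rm tr}^2$. For integers $a$ and $b$,

$$\mathbb E\,t^{a+b}=e^{s^2(a+b)^2/2}=\nu^{-2a^2}\,\nu^{-2b^2}\,\nu^{(a-b)^2}.$$

Expanding the square in the loss therefore gives

$$\mathcal L_s(g)-\sigma^2=\sum_{j,k}\nu^{(j-k)^2}\langle u_j,u_k\rangle_{\rm tr}\ge\Big(1-2\sum_{l\ge1}\nu^{l^2}\Big)\sum_j\|u_j\|_{\rm tr}^2.$$

Finally, $2\sum_{l\ge1}\nu^{l^2}\le2\nu/(1-\nu)\le3\nu$, and $(1-3\nu)^{-1}\le1+6\nu$. ∎

**Lemma 9 (From Training Loss to Test Predictions).** *Let $g$ be a polynomial of degree at most $q$ with $\mathcal L_s(g)\le\sigma^2+R+2\zeta$. If $g$ is linear in $y$, or if (6) holds, then $\|g-g^\star\|_{\rm te}^2\le9\kappa\zeta$.*

*Proof.* If $g$ is linear in $y$, then $\mathcal L_s(g)=\mathcal L_0(g)$ and Lemma 6 gives the claim.

Otherwise, (6) gives $\nu\le1/(8B)$ and $6\nu\tau\le\zeta/2$. The right side of Lemma 8 is then at most $(1+6\nu)(R+2\zeta)\le R+4\zeta$. Together with Lemma 6, this gives

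$$\|g_1-g^\star\|_{\rm tr}\le2\sqrt\zeta,\qquad \|g_j\|_{\rm tr}\le2\sqrt\zeta\,\nu^{2(j-1)^2}\quad(j\ne1).$$

The term $g_0$ has the same norm under both distributions. For $j\ge2$, we have $B^{j/2}\nu^{2(j-1)^2}\le(B\nu^2)^{j-1}\le8^{-(j-1)}$. Lemmas 6 and 7 now yield

$$\|g-g^\star\|_{\rm te}\le2\sqrt{\kappa\zeta}+2\sqrt\zeta\Big(\frac1{64}+\frac e7\Big)\le3\sqrt{\kappa\zeta}.\qquad∎$$

**Lemma 10 (Approximating Ridge Regression).** *Let $\operatorname{Tr}\Sigma\le\tau$ and $\zeta\in(0,\tau]$. Under (5), there is $f\in\mathcal G_0$ with $\|f-g^\star\|_{\rm tr}^2\le\zeta$.*

*Proof.* Let $2J$ be the right side of (5), and set

$$N=3^J,\qquad\lambda=\frac{\sigma^2}n,\qquad M=4N\tau+\lambda,\qquad\Gamma=\frac{X\Sigma X^\top}n,\qquad k=\frac{X\Sigma x}n.$$

Then $g^\star=k^\top(\Gamma+\lambda I)^{-1}y$. We use $2J$ layers, one head and $d+2$ coordinates. All other weights are zero.

**The effect of one layer.** Identify coordinates $d+1$ and $d+2$ with one complex label. Take $Q=\operatorname{diag}(\Sigma,0)$ and $V=\operatorname{diag}(-\gamma I_d,-c)$. Here $\gamma\in\mathbb R$, and $c\in\mathbb C$ acts as a real $2\times2$ matrix.

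Let primes denote current quantities, and let $y_q'$ be the current query label. The layer performs

$$X'\leftarrow(I-\gamma\Gamma')X',\quad x'\leftarrow x'-\gamma X'^\top k',\quad y'\leftarrow(I-c\Gamma')y',\quad y_q'\leftarrow y_q'-c\,k'^\top y'.$$

Both $\Gamma'$ and $k'$ are thus multiplied by $(I-\gamma\Gamma')^2$. By induction, there are polynomials $\psi$ and $h$ such that

$$\Gamma'=\Gamma\psi(\Gamma),\qquad k'=\psi(\Gamma)k,\qquad y'=(I-\Gamma h(\Gamma))y,\qquad y_q'=-k^\top h(\Gamma)y.$$

Put $\varphi(u)=u\psi(u)$ and $\rho(u)=1-uh(u)$. Initially $\varphi=u$ and $\rho=1$. One layer acts by

$$(\varphi,\rho)\mapsto\big(\varphi(1-\gamma\varphi)^2,\ \rho(1-c\varphi)\big).\tag{8}$$

**Choosing the weights.** Let $T_m$ denote the Chebyshev polynomial of degree $m$. Define

$$v_i(u)=1-T_{3^i}(1-u/M),\qquad a_i=-v_i(-\lambda)>0.$$

With $F(v)=v(3-2v)^2=1-T_3(1-v)$, we have $v_{i+1}=F(v_i)$ and $F(-a_i)=-a_{i+1}$. Hence there are $c_i,c_i'\in\mathbb C$ with

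$$1+F(v)/a_{i+1}=(1+v/a_i)(1-c_iv)(1-c_i'v).$$

For each $i=0,\dots,J-1$, use two layers, with parameters

$$(\gamma,c)=\Big(0,\ \frac{9^ic_i}M\Big)\qquad\text{and then}\qquad(\gamma,c)=\Big(\frac{2\cdot9^i}{3M},\ \frac{9^ic_i'}M\Big).$$

By (8), this pair takes $\varphi=M9^{-i}v_i$ to $M9^{-i-1}v_{i+1}$. It multiplies $\rho$ by $(1+v_{i+1}/a_{i+1})/(1+v_i/a_i)$. The product telescopes, and $v_0/a_0=u/\lambda$. At the end,

$$\rho(u)=\frac\lambda{u+\lambda}\Big(1+\frac{v_J(u)}{a_J}\Big),\qquad h(u)=\frac1{u+\lambda}-E(u),\qquad E(u)=\frac{\lambda\,v_J(u)}{a_J\,u\,(u+\lambda)}.$$

In particular $h$ is real, and the output $f$ satisfies $f-g^\star=-k^\top E(\Gamma)y$.

**Bounding the error.** Given $X$, the vectors $y$ and $k$ are independent. Their second moments are $n(\Gamma+\lambda I)$ and $X\Sigma^2X^\top/n^2\preceq\tau\Gamma/n$. Summing over the eigenvalues $u$ of $\Gamma$, we get

$$\|f-g^\star\|_{\rm tr}^2\le\tau\,\mathbb E\sum_uu(u+\lambda)E(u)^2\le\frac{\tau\lambda}{a_J^2}\,\mathbb E\sum_uu\Big(\frac{v_J(u)}u\Big)^2.$$

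We have $|T_N'(z)|\le N^2$ for $|z|\le1$. For $|z|\ge1$ we have $|T_N'(z)|\le N(2|z|)^{N-1}$, because the roots of $T_N'$ lie symmetrically in $(-1,1)$. By the mean value theorem,

$$\Big|\frac{v_J(u)}u\Big|\le\frac{N^2}M\max\big\{1,(2u/M)^{N-1}\big\}\qquad(u\ge0).$$

Let $W=\operatorname{Tr}\Gamma$. By (F1) and $M\ge4N\tau$,

$$\mathbb E\big[W+W(2W/M)^{2N-2}\big]\le\tau+2N\tau\le M.$$

Since $\lambda\le M$, it follows that $\|f-g^\star\|_{\rm tr}^2\le\tau N^4/a_J^2$.

Put $z=\sqrt{N/A}$. By (5), $z\ge14+\log(A^4\tau/\zeta)$. We have $M/\lambda\le NA$, and $\cosh\sqrt b\le1+b$ for $b\in[0,1]$. Therefore

$$a_J=T_N(1+\lambda/M)-1\ge\cosh\big(N\sqrt{\lambda/M}\big)-1\ge\cosh z-1\ge e^z/4.$$

Using $z^8\le8!\,e^z$ and $16\cdot8!\le e^{14}$, we conclude that

$$\|f-g^\star\|_{\rm tr}^2\le16\,\tau A^4z^8e^{-2z}\le\tau A^4e^{14-z}\le\zeta.\qquad∎$$

**Lemma 11 (Risk of Ridge Regression).** *Under (3), write $R_n$ for $R$ at prompt length $n$. Then*

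$$n-1\le\Phi(R_n)\le n+1.$$

*Moreover, $\mathcal E_{\rm te}(g^\star)\le R_n$ whenever $\tilde w\in\mathcal S$ and $\mathbb E|\tilde w|^2\le r$. Equality holds if $\mathbb E|\tilde w|^2=r$ and $\tilde\sigma=\sigma$.*

*Proof.* Work in orthonormal coordinates on $\mathcal S$, so that $X\in\mathbb R^{n\times D}$ with $D=Kr$. Put $a=K\sigma^2$ and $\Omega=\Omega_n=(X^\top X+aI)^{-1}$. Then $g^\star=x^\top\Omega X^\top y$, and

$$\Omega X^\top y-\tilde w=-a\Omega\tilde w+\Omega X^\top\eta.$$

By rotation invariance, $\mathbb E\,\Omega^2$ is a multiple of the identity. So $\mathcal E_{\rm te}(g^\star)$ is a fixed nonnegative combination of $\mathbb E|\tilde w|^2$ and $\tilde\sigma^2$. This proves the statements about $\mathcal E_{\rm te}$. The same formula gives $R_n=\sigma^2\beta_n$, where $\beta_n=\mathbb E\operatorname{Tr}\Omega_n$. Consequently,

$$\Phi(R_n)=(D-a\beta_n)(1+1/\beta_n).$$

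**Lower bound.** We have $\operatorname{Tr}(X\Omega X^\top)=D-a\operatorname{Tr}\Omega$. Gaussian integration by parts in each entry of $X$ gives

$$D-a\beta_n=\mathbb E\sum_{i,j}X_{ij}(X\Omega)_{ij}=\mathbb E\Big[n\operatorname{Tr}\Omega-\operatorname{Tr}(X\Omega^2X^\top)-\operatorname{Tr}(X\Omega X^\top)\operatorname{Tr}\Omega\Big].$$

Now use $\operatorname{Tr}(X\Omega^2X^\top)\le\operatorname{Tr}\Omega$ and $\mathbb E(\operatorname{Tr}\Omega)^2\ge\beta_n^2$. We obtain $D-a\beta_n\ge(n-1-D+a\beta_n)\beta_n$, which rearranges to $\Phi(R_n)\ge n-1$.

**Upper bound.** Add an independent row $x_{n+1}$, and put $Y=x_{n+1}^\top\Omega_nx_{n+1}$, so that $\mathbb EY=\beta_n$. Exchangeability, the Sherman–Morrison formula and Jensen's inequality give

$$D-a\beta_n\le D-a\beta_{n+1}=(n+1)\,\mathbb E\frac Y{1+Y}\le(n+1)\frac{\beta_n}{1+\beta_n}.$$

This rearranges to $\Phi(R_n)\le n+1$. ∎

### B.2 Proofs of Theorems 1 and 3 and Proposition 2

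*Proof of Theorem 3.* The predictor $f$ of Lemma 10 belongs to both classes and is linear in $y$. By Lemma 6, $\mathcal L_s(f)\le\sigma^2+R+\zeta$ for every $s$. Every $\zeta$-minimizer therefore satisfies the hypothesis of Lemma 9, which gives the first claim.

For the second claim, work in orthonormal coordinates on the range of $\Sigma$, which contains $\tilde w$ almost surely. With $\Omega=(X^\top X+\sigma^2\Sigma^{-1})^{-1}$, the estimation error of $g^\star$ is

$$-\sigma^2\Omega\Sigma^{-1}\tilde w+\Omega X^\top\eta.$$

Since $\Omega\preceq(X^\top X)^{-1}$, we have $\|\Omega\|_{\rm op}^2\le\operatorname{Tr}(X^\top X)^{-2}$ and $\operatorname{Tr}(\Omega X^\top X\Omega)\le\operatorname{Tr}\Omega\le\operatorname{Tr}(X^\top X)^{-1}$. Hence

$$\mathcal E_{\rm te}(g^\star)\le\sigma^2\,\mathbb E\operatorname{Tr}(X^\top X)^{-1}+\sigma^4\,\mathbb E|\Sigma^+\tilde w|^2\;\mathbb E\operatorname{Tr}(X^\top X)^{-2}.$$

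Apply (F4) and $n-D-3\ge n/2$. ∎

*Proof of Theorem 1.* The function $\Phi$ is strictly decreasing, and Lemma 11 gives $\Phi(R_n)\ge\Phi(\delta)+1$. Thus $R_n<\delta$, and

$$K(\delta-R_n)\Big(1+\frac{r\sigma^2}{R_n\delta}\Big)=\Phi(R_n)-\Phi(\delta)\ge1.$$

Treating the cases $R_n\le\delta/2$ and $R_n>\delta/2$ separately, we get

$$\delta-R_n\ge\Delta:=\frac{\delta^2}{2\delta+K(\delta^2+2r\sigma^2)}.$$

Every admissible test distribution has $\tilde\Sigma\preceq rP=Kr\,\Sigma$. We apply Theorem 3 with

$$\kappa=Kr,\qquad\tau=\omega=4r,\qquad\zeta=\frac{\Delta^2}{40Kr\delta}.$$

The quantities $A$, $\tau$ and $1/\zeta$ are bounded by fixed powers of $\Lambda$. The right side of (5) is therefore $O(\log\Lambda)$, and the lower bound on $s^2$ in (6) is $O(L+\log\Lambda)$. For a large universal $C$, both conditions hold and $\Lambda^{-C}\le\zeta$. Theorem 3 and Lemma 11 then give

$$\sqrt{\mathcal E_{\rm te}(g)}\le\sqrt{R_n}+3\sqrt{Kr\zeta}<\sqrt{R_n}+\frac\Delta{2\sqrt\delta}\le\sqrt\delta.$$

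Finally, suppose that an independent $\mathcal N(0,\epsilon I_d)$ vector is added to both training and test tasks. The same values of $\kappa$, $\tau$ and $\omega$ are valid when $\epsilon d\le r$. The test risk of $g^\star$ is continuous in $\epsilon$ by dominated convergence, since $\sigma>0$. The strict inequality thus persists for all small $\epsilon$. ∎

*Proof of Proposition 2.* Under $\tilde w\sim\mathcal N(0,P/K)$, the predictor $g^\star$ is the posterior mean of $\tilde w^\top x$. By Lemma 11, every predictor therefore has excess risk at least $R_n$. The same lemma gives $\Phi(R_n)\le n+1<\Phi(\delta)$, so $R_n>\delta$. ∎

### B.3 Proof of Theorem 4

Let $D=Kr$. Choose orthonormal coordinates on $\mathcal S$ whose first two basis vectors $u_1,u_2$ are columns of $U_1$ and $U_2$, respectively. Then $w_1w_2=0$ for every training task. In these coordinates, put

$$G=\frac{X^\top X}n-I_D,\qquad\xi=\frac{X^\top\eta}n,\qquad v=Gw+\xi,\qquad b=\frac{X^\top y}n=w+v.$$

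The quantities $G$, $\xi$ and $v$ are $O(n^{-1/2})$ in every $L^j$.

**A network that exploits the union.** Consider three heads, with all vectors and matrices padded by zeros.

1. The head $Q=u_1u_2^\top$, $V=e_{d+2}e_{d+1}^\top$ writes $(u_1^\top x_i)\,b_2$ into coordinate $d+2$ of token $i$.
2. The head $Q=P$, $V=-P/3$ multiplies the features in $\mathcal S$ by $\frac23(I-G/2)$.
3. The head $Q=\frac94P-a\,e_{d+2}e_{d+2}^\top$, $V=-e_{d+1}e_{d+1}^\top$ produces the prediction.

If $H\ge2$, place the first two heads in layer one and the third in layer two. Otherwise $L\ge3$, and we place the heads in consecutive layers. In both cases the output is

$$f_a=x^\top\big[(I-G/2)^2\,b-a\,b_1b_2^2\,u_1\big].$$

Omitting the first head shows that $f_0\in\mathcal G_0$.

Expanding, and using $w_1w_2=0$, we have in $L^2$

$$(I-G/2)^2\,b=w+\xi+O(n^{-1}),\qquad b_1b_2^2=w_2^2v_1+O(n^{-1}).$$

Hence $\mathcal E_{\rm tr}(f_a)=\mathbb E|\xi-aw_2^2v_1u_1|^2+O(n^{-3/2})$. The required moments are

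$$\mathbb E|\xi|^2=\frac{\sigma^2D}n,\qquad\mathbb E[\xi_1v_1\mid w]=\frac{\sigma^2}n,\qquad\mathbb E[v_1^2\mid w]=\frac{|w|^2+w_1^2+\sigma^2}n,$$

together with $\mathbb Ew_2^2=1/K$ and $\mathbb E[w_2^4(|w|^2+\sigma^2)]=3(r+4+\sigma^2)/K$. Therefore

$$n\,\mathcal E_{\rm tr}(f_a)=\sigma^2D-\frac{2a\sigma^2}K+\frac{3a^2(r+4+\sigma^2)}K+O(n^{-1/2}).\tag{9}$$

For $a=\sigma^2/(3(r+4+\sigma^2))$, the right side tends to $\sigma^2D-\Delta'$, where

$$\Delta'=\frac{\sigma^4}{3K(r+4+\sigma^2)}.$$

If $c\le\Delta'/4$ and $n$ is large, every $(c/n)$-minimizer $g$ thus satisfies

$$n\,\mathcal E_{\rm tr}(g)\le\sigma^2D-\Delta'/2.\tag{10}$$

**A small training loss forces bias.** Return to ambient coordinates, where $\xi=PX^\top\eta/n$, and write $g=x^\top\hat w(X,y)$. For $w\in\mathcal S$, define

$$\beta(w)=\mathbb E\big[P\hat w(X,Xw+\eta)\big]-w.$$

This is a polynomial map $\mathcal S\to\mathcal S$ of degree at most $3^L$. Fix $w\in\mathcal S$. Gaussian integration by parts in $\eta$ gives

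$$\mathbb E\langle P\hat w-w,\xi\rangle=\frac{\sigma^2}n\,\mathbb E\operatorname{Tr}\big(P(\partial_y\hat w)XP\big)=\frac{\sigma^2}n\big(D+\operatorname{div}\beta(w)\big),$$

where the divergence is taken within $\mathcal S$. Since $|\hat w-w|^2\ge|P\hat w-w|^2\ge2\langle P\hat w-w,\xi\rangle-|\xi|^2$, it follows that

$$n\,\mathbb E|\hat w-w|^2\ge\sigma^2\big(D+2\operatorname{div}\beta(w)\big).$$

Averaging over the training tasks and comparing with (10), we obtain

$$\mathbb E_w\operatorname{div}\beta(w)\le-\frac{\Delta'}{4\sigma^2}.\tag{11}$$

**The bias persists on the span.** Let $\mu$ be the law of $\bar U\gamma$, where $\bar U$ is random as in part (a) and $\gamma\sim\mathcal N(0,I_r)$. By (7), the continuous map $(\alpha,O_1,\dots,O_K,\gamma)\mapsto\bar U\gamma$ is onto $\mathcal S$. Thus $\mu$ has full support in $\mathcal S$.

It follows that $\|\cdot\|_{L^2(\mu)}$ is a norm on the finite-dimensional space of polynomial maps $\mathcal S\to\mathcal S$ of degree at most $3^L$. The left side of (11) is a linear functional on this space. Its absolute value is therefore at most $C_1\|\beta\|_{L^2(\mu)}$, where $C_1$ does not depend on $n$. By Jensen's inequality,

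$$\mathbb E_{\bar U}\,\mathcal E_{\rm te}(g)\ge\|\beta\|_{L^2(\mu)}^2\ge\Big(\frac{\Delta'}{4\sigma^2C_1}\Big)^2.$$

Taking $c$ to be the minimum of this constant and $\Delta'/4$ proves (a).

**Part (b).** Jensen's inequality and (F4) give

$$\frac{\sigma^2D}{n+K\sigma^2}\le R_n\le\frac{\sigma^2D}{n-D-1}.$$

By (9), $\mathcal E_{\rm tr}(f_0)\le R_n+\zeta$ with $\zeta=C_2n^{-3/2}$ for some constant $C_2\ge1$. Since $f_0\in\mathcal G_0$, every $n^{-3/2}$-minimizer of either scheme has loss at most $\sigma^2+R_n+2\zeta$.

Take $\tau=\omega=r$ and $\kappa=Kr$. The depth is fixed, so $8B+12\tau/\zeta=O(n^{3/2})$. Hence $s^2\ge4\log n$ implies (6) for large $n$. Lemmas 9 and 11 now give

$$\sqrt{\mathcal E_{\rm te}(g)}\le\sqrt{R_n}+O(n^{-3/4}),$$

which proves (b). ∎
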